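\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\title{Collaborative Range-Only Tracking of Distant Anonymous Targets: an Exact Factorial Threshold in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many anonymous moving targets a formation of $n$ vehicles can track when each vehicle measures only an unordered list of its distances to them. The vehicles know their own motion, share their lists and hold a prescribed shape. For targets that are far away compared with the size of the formation, they must determine, to any prescribed accuracy, which distances belong together and in which direction each target lies. For $k$ planar targets that move arbitrarily at up to a fraction $0<v<1$ of the vehicles' top speed, this is proven to be possible if and only if $2k<(n+1)!$. Below the threshold, an arbitrarily small probing motion suffices. From the threshold on, two different groups of slow targets can produce identical readings forever. In every fixed dimension $d\ge2$, the least team size is of order $\log k/\log\log k$. The positive results are qualitative: no bounds are given on the required distance, sampling rate, sensor precision or computation.
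\end{abstract}

\section{Introduction}

This paper studies the collaborative tracking of many indistinguishable targets by a small formation of vehicles. The only target measurements are distances, and they carry no labels. We determine exactly how many distant, adversarially moving targets such a formation can resolve in the plane, when the targets are slower than the vehicles.

Range-only tracking of a single target has received much attention. In \cite{dandach,shames}, one agent uses its own motion to localize a slowly drifting source, and in \cite{liu} two agents encircle a non-cooperative target. Chang et al.\ \cite{chang} treat two vehicles as one binocular system. Given the side of the baseline on which the target lies, they convert the two distances into elliptic coordinates and obtain a tracking error proportional to the drift speed. They leave larger teams to future work. In all of these works it is known which target produced a reading.

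With several targets, a wrong association of readings can create \emph{ghosts}. The closest earlier result is due to Shi et al.\ \cite{shi}: in the plane, $2k+1$ fixed range sensors in general position exclude ghosts for all configurations of $k$ targets, and far fewer suffice for almost all configurations. The second statement gives no guarantee against targets that react to the sensors. More is known when distances are replaced by linear projections. Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} showed that $n$ suitable projections determine every planar set of $2^{\Omega(n/\log n)}$ points, while a cube construction defeats any $n$ projections with $2^{n-1}$ points; see \cite{dym,lester} for higher dimensions. These results concern a single snapshot. Our problem differs in that both sides move. The vehicles can take many snapshots, but the targets can rearrange themselves in between.

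Two issues have to be settled. The first is to identify the ambiguities that survive a probing motion of the team. We show that each of them yields a finite set of $n$-tuples of vectors with unit sum, in which every entry of every tuple can be exchanged on its own. The second is to find the smallest such set. Here the curvature of the circle excludes cubes, and the extremal example is indexed by the permutations of $n+1$ symbols.

The paper makes two contributions. First, for every planar shape of $n$ distinct vehicles and every speed ratio $0<v<1$, we prove that $k$ distant targets can be resolved to arbitrary accuracy if and only if $2k<(n+1)!$ (Theorems 1 and 2). The least team thus has $(1+o(1))\log k/\log\log k$ vehicles. Below the threshold, a sufficiently small formation can follow a group of bounded extent and locate all its members with arbitrarily small error, however close $v$ is to $1$ (Corollary 1). Second, we show that the order $\log k/\log\log k$ holds for the resolution problem in every fixed dimension $d\ge2$ and for every finite speed ratio $v>0$ (Theorem 3).

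\section{Preliminary and problem statement}

\subsection{Anonymous target tracking}

Consider $n\ge2$ vehicles in $\mathbb{R}^d$, $d\ge2$, with dynamics
\begin{equation}
\dot p_i=u_i,\qquad \|u_i\|\le1,\qquad i\in\{1,\dots,n\}.
\label{model}
\end{equation}
Write $p=(p_1,\dots,p_n)$ and $o=\frac1n\sum_ip_i$. The desired shape is $q=(q_1,\dots,q_n)$, where $\sum_iq_i=0$.

\noindent\textbf{Assumption 1:} The points $q_i$ are distinct, and $p(0)=q$.

The targets form a tuple $X=(x_1,\dots,x_k)$. Vehicle $i$ measures the \emph{list} of the $k$ numbers $\|x_j-p_i\|$, sorted and with multiplicities.

\noindent\textbf{Assumption 2:} Each $x_j(\cdot)$ is Lipschitz with constant $v>0$. The vehicles know $k$, $v$ and their own positions in a common frame, and they share their lists.

\noindent\textbf{Remark 1.} Nothing else is assumed about the targets. Their initial positions are unknown, and they may cross, coincide or react to the vehicles. The shape $q$ may be collinear, and no side information is available.

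\subsection{Correspondence and elliptic coordinates}

For two vehicles a distance $2c$ apart, a target at distances $d_1,d_2$ has elliptic coordinates $(\xi,\eta)$ satisfying \cite{chang}
\begin{equation}
\cosh\xi=\frac{d_1+d_2}{2c},\qquad \cos\eta=\frac{d_1-d_2}{2c}.
\label{elliptic}
\end{equation}
To evaluate (\ref{elliptic}) from two lists, one must pair their entries with an error that is small compared with the baseline. This motivates the following notion.

\noindent\textbf{Definition 1.} A tuple $\hat X=(\hat x_1,\dots,\hat x_k)$ is a \emph{$(\delta,R)$-accurate} estimate of $X$ at $p$ if it can be reordered so that, for every $j$, either both $x_j$ and $\hat x_j$ are within distance $R$ of $o$, or
\begin{align}
\max_i\big|\,\|\hat x_j-p_i\|-\|x_j-p_i\|\,\big|&\le\delta,\label{acc1}\\
\|\hat x_j-x_j\|&\le\delta\|x_j-o\|.\label{acc2}
\end{align}

For a target beyond distance $R$, (\ref{acc1}) gives both quantities in (\ref{elliptic}) to within $\delta/c$ for any pair of vehicles. Inequality (\ref{acc2}) gives the bearing, and so replaces the side information used in \cite{chang}. Every target, near or far, satisfies
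\begin{equation}
\|\hat x_j-x_j\|\le\delta\|x_j-o\|+2R.
\label{poserr}
\end{equation}

\subsection{Problem statement}

A \emph{tracking law} produces the inputs $u_i(t)$ and an estimate $\hat X(t)$ from the readings up to time $t$. It is deterministic and may use unlimited memory. So that closed loops are well defined, we require the inputs to depend on the readings with some positive delay, which may be arbitrarily small.

\noindent\textbf{Problem 1 (Anonymous target tracking).} Given $q$, $k$ and $v$, find for every $\delta>0$ a tracking law and constants $R,T$ with the following property. For all target motions and all $t\ge T$,
\begin{equation}
\max_i\|p_i(t)-o(t)-q_i\|\le\delta,
\label{shape}
\end{equation}
and $\hat X(t)$ is a $(\delta,R)$-accurate estimate of $X(t)$ at $p(t)$.

The translation of the formation is left free. It is used in Subsection \ref{follow} to follow the targets.

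\section{Anonymous Target Tracking}

\subsection{Probing law and estimator}
\label{law}

As in \cite{dandach,shames}, the vehicles gain information by exciting the measurements. Fix $0<\delta\le1$ and put $\theta=\delta/2$. The team probes during at most a fraction $\theta$ of the time and translates rigidly otherwise.

Let $W\subset(\mathbb{R}^d)^n$ contain the $dn$ coordinate vectors and their negatives. If $v<1$, add the common translations $(u,\dots,u)$ for $u\in\mathcal U$, where $\mathcal U=-\mathcal U$ is a finite set of unit vectors with
\begin{equation}
\max_{u\in\mathcal U}\,u\cdot h>v\quad\text{for every unit vector }h.
\label{net}
\end{equation}

Choose disjoint measurable sets $G_w\subset[0,\frac12)$, $w\in W$, of total measure less than $\theta/2$, each having positive measure in every open subinterval of $[0,\frac12)$. To obtain them, enumerate the pairs consisting of a rational subinterval and an element $w$. For each pair in turn, add to $G_w$ a nowhere dense compact set of sufficiently small positive measure that lies in the subinterval and avoids the sets chosen earlier.

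The sets $G_w$ serve only as a limit. For each integer $m\ge1$, take disjoint finite unions of intervals $G_w^m\subset[0,\frac12)$, of total measure at most $\theta/2$, such that the measure of $G_w^m\triangle G_w$ tends to $0$ as $m\to\infty$. Put
\[
E_w^m=\big(G_w^m\cup(G_{-w}^m+\tfrac12)\big)+\mathbb{Z},
\]
and define $E_w$ from the $G_w$ in the same way. The $m$th control law is
\begin{equation}
(u_1,\dots,u_n)=
\begin{cases}
w,& t\in E_w^m,\\
(u_0(t),\dots,u_0(t)),&\text{otherwise},
\end{cases}
\label{control}
\end{equation}
where $u_0$ is an arbitrary measurable steering command with $\|u_0\|\le1$. The velocities $w$ and $-w$ are applied equally long in each period. Hence $p_i-o-q_i$ vanishes at integer times. It changes only during probing, at speed at most $2$, so (\ref{shape}) holds at all times.

The $m$th estimator samples the lists at the multiples of $1/m$. Each sampled entry may be in error by up to $1/m$. At a sampling time $t'\ge1$, the estimator selects any $k$ curves $y_j$ on $[t'-1,t']$ that are $v$-Lipschitz, are affine between samples, and reproduce all sampled lists in this window to within $1/m$. Such curves exist, since the true motion can be interpolated. The output is $\hat X=(y_1(t'),\dots,y_k(t'))$, held until the next sample.

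\subsection{Accuracy analysis below the threshold}

The analysis reduces to the following finite structure.

\noindent\textbf{Definition 2.} Let $I\subset\{1,\dots,n\}$. A finite nonempty set $A\subset(\mathbb{R}^d)^n$ is an \emph{$I$-exchange set} if
\begin{enumerate}
\item the sum $h(a)=a_1+\dots+a_n$ is a unit vector for every $a\in A$, and
\item for every $a\in A$ and $i\in I$, some $a'\in A$, called an \emph{$i$-partner} of $a$, differs from $a$ in the $i$th entry and in no other.
\end{enumerate}
We omit $I$ when $I=\{1,\dots,n\}$.

\noindent\textbf{Lemma 1.} Let $d=2$, and let $A$ be an exchange set with $h(a)\ne-h(a')$ for all $a,a'\in A$. Then $|A|\ge(n+1)!$.

See proof A in the Appendix. We can now state the first main result.

\noindent\textbf{Theorem 1.} Let $d=2$, $0<v<1$ and $2k<(n+1)!$. Under Assumptions 1 and 2, Problem 1 is solvable. More precisely, for every $\delta\in(0,1]$ and all sufficiently large $m$, the $m$th law and estimator solve it with $T=1$ and $R=m$. This holds for every steering command and all reading errors of size at most $1/m$.

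\noindent\textbf{Proof.} Suppose that, for infinitely many $m$, the estimate fails to be $(\delta,m)$-accurate in some run at a time $t_m\ge1$. We pass to subsequences without changing notation.

$\bullet$ \textit{Step 1:} passage to the far field

Use the time variable $\tau=t-t_m\in[-1,0]$, and place the origin at $o(t_m)$. Extend the curves selected at the last sampling time by constants up to $t_m$. Denote the $k$ true and the $k$ selected curves by $z_\alpha^m(\tau)$. Give the index $\alpha$ the sign $\epsilon_\alpha=1$ for a true curve and $\epsilon_\alpha=-1$ for a selected one. List entries are $(1+v)$-Lipschitz in time, so the lists of the two signs differ entrywise by at most $(4+2v)/m$ throughout $[-1,0]$.

The vehicle paths $p^m$ are uniformly bounded and uniformly Lipschitz. We may therefore assume that $p^m\to p$ uniformly and $\dot p^m\to\dot p$ weakly-$*$ in $L^\infty$. We may also assume that $t_m$ converges modulo $1$ to some $t_*$. The indicator of $E_w^m-t_m$ then converges in $L^1[-1,0]$ to that of $E_w-t_*$, so $\dot p=w$ almost everywhere on the latter set. Consequently:

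\smallskip
\noindent(P) \textit{For every $w\in W$, each open subinterval of $[-1,0]$ contains a set of positive measure on which $\dot p=w$.}
\smallskip

Put $r_\alpha^m=\|z_\alpha^m(0)\|$. We may assume that all $r_\alpha^m$ and all differences $r_\alpha^m-r_\beta^m$ converge in $[-\infty,\infty]$. Call $\alpha$ and $\beta$ equivalent if the limit of the difference is finite. Every distance $\|z_\alpha^m(\tau)-p_i^m(\tau)\|$ is within a constant of $r_\alpha^m$. Thus, for large $m$, matching the two lists entry by entry pairs only equivalent indices. In particular, each class contains equally many indices of the two signs.

If the $r_\alpha^m$ of a class are bounded, its points lie within distance $m$ of the origin for large $m$, and any pairing within the class meets Definition 1.

Consider any other class, and let $r^m=r_\beta^m\to\infty$ for one of its members $\beta$. For each $\alpha$ in the class we may assume that
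\[
z_\alpha^m(0)/r_\alpha^m\to h_\alpha,\qquad \|z_\alpha^m(\tau)\|-r^m\to f_\alpha(\tau)
\]
uniformly in $\tau$. Here $h_\alpha$ is a constant unit vector and $f_\alpha$ is $v$-Lipschitz. Expanding the norm gives
\begin{equation}
\|z_\alpha^m(\tau)-p_i^m(\tau)\|-r^m\to f_\alpha(\tau)-h_\alpha\cdot p_i(\tau).
\label{far}
\end{equation}
Let $\nu_\tau$ be the signed measure that has, for each $\alpha$ in the class, a mass $\epsilon_\alpha$ at the point $(f_\alpha(\tau),h_\alpha)$. By (\ref{far}) and the agreement of the lists, the image of $\nu_\tau$ under each of the $n$ maps
\begin{equation}
(f,h)\mapsto f-h\cdot p_i(\tau)
\label{proj}
\end{equation}
is zero. We shall show that $\nu_\tau=0$.

$\bullet$ \textit{Step 2:} the ties broken by probing

Say that $\alpha$ and $\beta$ are \emph{$i$-tied} at time $\tau$ if their points have the same image under the $i$th map (\ref{proj}). A \emph{walk} is a sequence $\alpha_0,i_1,\alpha_1,\dots,i_\ell,\alpha_\ell$ of indices in the class and vehicle numbers, with $\ell\le2k$. Associate with it $B=(B_1,\dots,B_n)$ and $g$, where
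\begin{align*}
B_i&=\sum_{j:\,i_j=i}(h_{\alpha_j}-h_{\alpha_{j-1}}),\\
g(\tau)&=f_{\alpha_\ell}(\tau)-f_{\alpha_0}(\tau)-\sum_iB_i\cdot p_i(\tau).
\end{align*}
If $\alpha_{j-1}$ and $\alpha_j$ are $i_j$-tied at time $\tau$ for every $j$, then $g(\tau)=0$ by telescoping. Call the walk \emph{bad} if either
\begin{enumerate}
\item[(i)] $\alpha_\ell=\alpha_0$ and $B\ne0$, or
\item[(ii)] $h_{\alpha_\ell}=-h_{\alpha_0}$.
\end{enumerate}

For a bad walk, $g$ cannot vanish on an open interval. If it did, differentiation and (P) would give, in case (i), $B\cdot w=0$ for all coordinate vectors $w$, and hence $B=0$. In case (ii) we have $\sum_iB_i=2h_{\alpha_\ell}$. Taking $w=(u,\dots,u)$ would give $2h_{\alpha_\ell}\cdot u\le2v$ for all $u\in\mathcal U$, contrary to (\ref{net}).

The zero set of each such $g$ is therefore closed and nowhere dense. There are finitely many walks, so the times at which $g\neq0$ for all bad walks are dense in $[-1,0]$. Call these times \emph{good}.

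$\bullet$ \textit{Step 3:} construction of an exchange set

Suppose that $\nu_\tau\ne0$ at a good time $\tau$. Represent each point of its support by one index, and join two distinct representatives by an edge of color $i$ if they are $i$-tied. Since the images of $\nu_\tau$ vanish, every vertex has an edge of every color. The two ends of an edge have different vectors $h$, because a tie with equal $h$ forces equal $f$.

Take a connected component, with a root $\beta$. For a vertex $\alpha$ in it, set
\[
a(\alpha)=(h_\beta,0,\dots,0)+B,
\]
where $B$ belongs to a path from $\beta$ to $\alpha$. Every simple cycle, including one formed by two parallel edges, has length at most $2k$ and satisfies $g(\tau)=0$. It is thus not bad, and has $B=0$. Hence $a(\alpha)$ does not depend on the path.

The entries of $a(\alpha)$ sum to $h_\alpha$. Along an edge of color $i$, the $i$th entry changes and the others do not. The tuples $a(\alpha)$ therefore form an exchange set with at most $2k$ elements. No two of its sums are opposite, since a path between the corresponding vertices would be a bad walk with $g(\tau)=0$. Lemma 1 gives $2k\ge(n+1)!$, a contradiction.

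$\bullet$ \textit{Step 4:} conclusion

We have $\nu_\tau=0$ at all good times. The set of times with $\nu_\tau=0$ is a finite union of closed sets, one for each pairing of positive with negative indices. Hence $\nu_0=0$, and the class has a pairing that preserves $(f_\alpha(0),h_\alpha)$.

For paired points, the differences in (\ref{acc1}) tend to zero by (\ref{far}). Their directions have the same limit and the ratio of their norms tends to $1$, so (\ref{acc2}) also holds for large $m$. Applying this to every class shows that the estimate at $t_m$ is $(\delta,m)$-accurate for large $m$. This contradicts the choice of $t_m$. \qed

\subsection{Persistent ghosts from the threshold on}

Identify the plane with $\mathbb{C}$, keeping the dot for the Euclidean inner product. The next lemma is established in proof B in the Appendix.

\noindent\textbf{Lemma 2.} Let $q_1,\dots,q_n\in\mathbb{C}$ be distinct. Every open arc of the unit circle contains distinct points $\zeta_0,\dots,\zeta_n$ such that the $n\times(n+1)$ matrix with entries $\exp\big(q_i\cdot(\omega/\zeta_l)\big)$ has rank $n$ whenever $|\omega|=1$.

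\noindent\textbf{Theorem 2.} Let $d=2$, $v>0$ and $2k\ge(n+1)!$, and let the $q_i$ be distinct. There are $\delta_0,R_0>0$ and, for every $L\in\mathbb{C}$, two $k$-tuples $X_L(p)$, $Y_L(p)$ of affine functions of $p$ with the following properties.
\begin{enumerate}
\item[(a)] Along any solution of (\ref{model}), all their entries have speed at most $v$.
\item[(b)] They give the same list to each vehicle, for every $p$.
\item[(c)] Suppose that $\max_i|p_i-o-\omega q_i|\le\delta_0$ for some $|\omega|=1$, and that all their entries are farther than $R\ge R_0$ from $o$. Then no tuple is a $(\delta_0,R)$-accurate estimate of both.
\end{enumerate}
Moreover, Problem 1 is not solvable, even with exact readings in continuous time.

\noindent\textbf{Proof.} Take the $\zeta_l$ from Lemma 2 with $|1-\zeta_l|\le v/n$. For each permutation $\sigma$ of $\{0,\dots,n\}$, define
\begin{equation}
x_\sigma(p)=\frac{1}{\zeta_{\sigma(0)}}\Big(L+\sum_{j=1}^n(1-\zeta_{\sigma(j)})p_j\Big).
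\label{ghost}
\end{equation}
Let $X_L$ consist of the $x_\sigma$ with $\sigma$ even, and $Y_L$ of those with $\sigma$ odd. Complete both to $k$ entries with copies of $x_{\rm id}$. Property (a) is immediate.

$\bullet$ \textit{Step 1:} equality of the lists

With $j$ running over $1,\dots,n$, we have
\begin{equation}
\begin{split}
\zeta_{\sigma(0)}(x_\sigma-p_i)={}&L+\sum_jp_j-\sum_{j\ne i}\zeta_{\sigma(j)}p_j\\
&-(\zeta_{\sigma(0)}+\zeta_{\sigma(i)})p_i.
\end{split}
\label{swap}
\end{equation}
The right side is unchanged when $\sigma(0)$ and $\sigma(i)$ are swapped. This swap is a bijection from the even to the odd permutations, and it preserves the distance to $p_i$. This proves (b).

$\bullet$ \textit{Step 2:} separation of the two tuples

If no $\delta_0,R_0$ satisfy (c), there is a sequence of counterexamples with $\delta_0\to0$ and $R_0\to\infty$. Put $s_i=p_i-o$ and $C=L+(n-\sum_l\zeta_l)o$. Since $\sum_is_i=0$,
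\[
\zeta_{\sigma(0)}(x_\sigma-o)=C-\sum_i\zeta_{\sigma(i)}s_i.
\]
Hence $|C|\to\infty$. Along a subsequence, $C/|C|\to\chi$ and $s_i\to\omega q_i$, with $|\chi|=|\omega|=1$. Put $h_l=\chi/\zeta_l$. The direction of $x_\sigma-o$ tends to $h_{\sigma(0)}$, and
\[
|x_\sigma-o|-|C|\to f_\sigma:=-\sum_ih_{\sigma(i)}\cdot(\omega q_i).
\]

A common accurate estimate pairs the entries of $X_L$ with those of $Y_L$, and we may assume that the pairing is constant along the sequence. By (\ref{acc2}), paired entries have the same limiting direction. By (\ref{acc1}) and the expansion (\ref{far}), they then have the same $f_\sigma$. After the common copies of $x_{\rm id}$ are cancelled, the multisets of pairs $(f_\sigma,h_{\sigma(0)})$ for even and for odd $\sigma$ still agree. The $h_l$ are distinct, so
\[
\sum_{\sigma:\,\sigma(0)=l}\operatorname{sgn}(\sigma)\exp(-f_\sigma)=0,\qquad l=0,\dots,n.
\]
Up to sign, these sums are all the maximal minors of the matrix in Lemma 2, taken at the unit number $\chi/\omega$. This contradicts the lemma and proves (c).

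$\bullet$ \textit{Step 3:} the closed loop

Suppose that a law solves Problem 1 for $\delta=\delta_0$ with constants $R,T$. Increasing $R$ weakens the requirement, so assume $R\ge R_0$. On $[0,T]$ we have $|p_i|\le|q_i|+T$. For large $|L|$, all points (\ref{ghost}) therefore stay farther than $R$ from $o$ on this interval.

Let the targets move as $X_L(p(t))$. Because of the delay, this determines $p(t)$ step by step. By (a) and (b), $Y_L(p(t))$ is also an admissible target motion, and it produces the same readings, inputs and estimates. The estimate at time $T$ must be accurate for both, contrary to (c). \qed

\noindent\textbf{Remark 2.} Properties (a)--(c) hold at all times and for all orientations. Neither waiting nor rotating the formation helps, as long as the team keeps its shape and its distance. Taking $p=q$ and $|L|$ large also gives a static result: any $n$ distinct fixed range sensors in the plane confuse two different configurations of $(n+1)!/2$ targets. Thus the number $2k+1$ in \cite{shi} cannot be replaced by a constant.

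\subsection{Following a drifting group}
\label{follow}

Theorem 1 holds for every steering command, so the estimate can be fed back. Let $\bar x$ be the centroid of the targets, let $b^*$ be a desired offset, and define the tracking error $e=\bar x+b^*-o$.

\noindent\textbf{Corollary 1.} Under the assumptions of Theorem 1, suppose that the targets stay within a known distance $D$ of $\bar x$. For every $\varepsilon>0$ and every sufficiently small $c>0$, a team starting in the shape $cq$ has a tracking law with the following property. Whatever the initial target positions, eventually $\|e(t)\|\le\varepsilon$ and, after reordering, $\|\hat x_j(t)-x_j(t)\|\le\varepsilon$ for all $j$.

\noindent\textbf{Proof.} Scale lengths and times in Theorem 1 by $c$, which leaves speeds unchanged. By (\ref{poserr}), for $t\ge c$ every target is estimated to within
\begin{equation}
\delta(\|e\|+\|b^*\|+D)+2Rc.
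\label{esterr}
\end{equation}
Put $\kappa=(1-v)/4$. Choose first $\delta\le\kappa$, which fixes $R$, and then $c\le\varepsilon/8$, so that
\begin{equation}
\delta(\varepsilon/2+\|b^*\|+D)+(2R+4)c\le\kappa\varepsilon/2.
\label{choice}
\end{equation}

Let $e_l=e(lc)$, and let $\hat e_l$ be the same quantity computed from $\hat X(lc)$. For $l\ge2$, use $u_0=\hat e_{l-1}/\|\hat e_{l-1}\|$ on $[lc,(l+1)c)$. Use $u_0=0$ before time $2c$ or if $\hat e_{l-1}=0$.

Note that $e$ is $2$-Lipschitz. If $\|e_l\|\ge\varepsilon/2$, then (\ref{esterr}) and (\ref{choice}) give $\|\hat e_{l-1}-e_l\|\le\kappa\|e_l\|$, so $u_0$ is within $2\kappa$ of $e_l/\|e_l\|$. The probing displacements cancel over a period. Therefore
\[
\|e_{l+1}\|\le\|e_l\|-c+(2\kappa+\theta+v)c\le\|e_l\|-\kappa c.
\]
It follows that eventually $\|e_l\|\le\varepsilon/2+2c$, and so $\|e(t)\|\le\varepsilon$. The bound (\ref{esterr}) is then at most $\varepsilon$ by (\ref{choice}). \qed

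\subsection{Higher dimensions and faster targets}

Without any condition on opposite sums, exchange sets still grow like a power of $n!$ (see proof C in the Appendix).

\noindent\textbf{Lemma 3.} Every exchange set $A\subset(\mathbb{R}^d)^n$ has $|A|^d>n!$.

\noindent\textbf{Theorem 3.} Let $d\ge2$ and $0<v<\infty$. Under Assumptions 1 and 2, Problem 1 is solvable if $(2k)^d\le n!$, and it is not solvable if $2k\ge(n+1)!$. For fixed $d$, the least number of vehicles is therefore $\Theta(\log k/\log\log k)$.

\noindent\textbf{Proof.} For the first claim, repeat the proof of Theorem 1, calling only the walks of type (i) bad. Steps 1, 2 and 4 then use neither $d=2$ nor $v<1$. Step 3 produces an exchange set with at most $2k$ elements, contrary to Lemma 3.

For the second claim, choose a plane through the origin onto which the $q_i$ have distinct orthogonal projections. Place the targets in this plane, and apply (\ref{ghost}) to the projected vehicle positions. Property (a) is unchanged, and (b) follows from Pythagoras' theorem.

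Suppose there were laws for a sequence $\delta_m\to0$, with constants $R_m,T_m$. The vehicles remain in a bounded set up to time $T_m$. Choose $|L|$ so large that the targets are beyond $\max(R_m,m)$, and that projecting the vehicles changes all their distances and directions to the targets by at most $\delta_m$. As in Step 3 of the proof of Theorem 2, the estimate at $T_m$ is accurate for both tuples. The limit in Step 2 of that proof, applied to the projected shape, contradicts Lemma 2.

The order of growth follows from Stirling's formula. \qed

\section{Results and Discussions}

This section illustrates the threshold with exact examples.

\subsection{Capacity of small teams}

Table \ref{capacity} lists the largest $k$ for which Problem 1 is solvable in the plane when $0<v<1$. Nine vehicles suffice for a million targets, and eight do not. The last row shows the number of targets covered by the condition $n\ge2k+1$ of \cite{shi}. That condition concerns a different task, namely exact recovery from one snapshot at any distance.

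\begin{table}[h]
\centering
\caption{Number of targets for $n$ range sensors in the plane}
\label{capacity}
\begin{tabular}{l|rrrrrr}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 9\\
\hline
$(n+1)!/2-1$ & 2 & 11 & 59 & 359 & 2519 & 1\,814\,399\\
$\lfloor(n-1)/2\rfloor$ & 0 & 1 & 1 & 2 & 2 & 4\\
\hline
\end{tabular}
\end{table}

\subsection{A binocular pair with three slow targets}

Let $n=2$. By (\ref{swap}), the distance from $x_\sigma$ to $p_1$ depends only on $\sigma(2)$, and the distance to $p_2$ only on $\sigma(1)$. Call these distances $\rho_1(\sigma(2))$ and $\rho_2(\sigma(1))$. With indices modulo $3$, the two groups have the distance pairs
\[
\big(\rho_1(l+1),\rho_2(l)\big)\quad\text{and}\quad\big(\rho_1(l-1),\rho_2(l)\big),\qquad l=0,1,2.
\]
Each vehicle reads the same three numbers in both cases. Whatever the pair does, both associations are explained by targets of speed at most $v$.

\subsection{A binocular pair with two fast targets}

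The speed restriction in Theorem 1 cannot be dropped. Given $v>1$, choose $0<\psi<\pi/4$ with $\cos\psi+\sin\psi\le v$. For $a_1=\pm\cos\psi$ and $a_2=\pm\sqrt{-1}\sin\psi$, the four points
\[
x=\frac{L+a_1p_1+a_2p_2}{a_1+a_2}
\]
have speed at most $v$. Their distances to $p_1$ and $p_2$ are $|L+a_2(p_2-p_1)|$ and $|L+a_1(p_1-p_2)|$. The two points with equal signs therefore give the same lists as the two with opposite signs. As $|L|\to\infty$, the bearings of the two groups stay $2\psi$ apart. Hence two vehicles resolve two targets for every $v<1$, and for no $v>1$.

\section{Concluding Remarks}

We have shown that a planar formation of $n$ range-sensing vehicles can resolve $k$ distant, slower, anonymous targets to arbitrary accuracy exactly when $2k<(n+1)!$. The threshold depends neither on the shape nor on the speed ratio $0<v<1$. In every fixed dimension, the least team size is of order $\log k/\log\log k$.

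The proof of Theorem 1 uses compactness and gives no bound on $m$. The estimator solves a finite but nonconvex feasibility problem, whose complexity is not addressed. The converse concerns teams that hold a shape and must recover the correspondence of readings. The threshold for bearings alone remains open, as does the exact threshold in three dimensions.

\section{Appendix}

A \emph{slice} of an $I$-exchange set is a nonempty subset obtained by fixing the entry $a_i$ for one $i\in I$. Every such slice is an $(I\setminus\{i\})$-exchange set. The induction over slices below resembles the argument of Draisma, Kahle and Wiersig \cite{dkw}, who proved that a nonzero polynomial vanishing on all matrices of rank $r$ has at least $(r+1)!$ terms. Their theorem is not used here.

\noindent\textbf{Proof A} (Lemma 1). We first show that an $I$-exchange set has at least $|I|+1$ different sums. Otherwise its sums can be listed as $h_i$, $i\in J$, for some $J\subset I$. Let $a$ minimize $\sum_{i\in J}h_i\cdot a_i$ over the set, and let $i\in J$ satisfy $h(a)=h_i$. An $i$-partner $a'$ has $a_i'-a_i=h(a')-h_i\ne0$. Passing to $a'$ changes the objective by $h_i\cdot h(a')-1<0$, a contradiction.

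We now prove by induction on $\ell=|I|$ that a planar $I$-exchange set with no two opposite sums has at least $(\ell+1)!$ elements. The case $\ell=0$ is trivial. For $\ell\ge1$, fix $i\in I$ and one slice $\{a_i=b\}$. By the first paragraph, it has at least $\ell$ different sums. For each such sum $h$, choose an element of the slice with that sum and an $i$-partner of it. The partner lies in a slice $\{a_i=b+\Delta_h\}$ with $\Delta_h\ne0$, and its sum is $h+\Delta_h$.

The vectors $\Delta_h$ are distinct. To see this, put $\Delta=\Delta_h$. The unit vectors $y$ with $\|y+\Delta\|=1$ lie on the line $2y\cdot\Delta=-\|\Delta\|^2$, and they are exactly $h$ and $-(h+\Delta)$. If $\Delta_{h'}=\Delta$ for a sum $h'\ne h$, then $h'$ is opposite to the sum $h+\Delta$, which is excluded.

Thus $a_i$ takes at least $\ell+1$ values. Each of the corresponding slices has at least $\ell!$ elements by induction, and the claim follows. \qed

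\noindent\textbf{Proof B} (Lemma 2). For $|\omega|=1$, let $\gamma(\omega)\in\mathbb{R}^n$ have the entries
\[
\exp(q_i\cdot\omega)=\exp\big((\bar q_i\omega+q_i/\omega)/2\big).
\]
These functions extend analytically to $\mathbb{C}\setminus\{0\}$. Along a generic ray to infinity they have distinct exponential growth rates, so they are linearly independent. By analyticity, a proper subspace of $\mathbb{R}^n$ contains $\gamma(\omega)$ for only finitely many $\omega$ on the circle.

Let $V_l(\omega)$ be the span of $\gamma(\omega/\zeta_0),\dots,\gamma(\omega/\zeta_l)$. We choose the $\zeta_l$ successively so that $\dim V_l(\omega)\ge l$ for all $\omega$ and, if $l<n$, $\dim V_l(\omega)=l+1$ with finitely many exceptions. Any $\zeta_0$ in the arc will do.

Given $\zeta_0,\dots,\zeta_l$ with $l<n$, require that $\gamma(\omega/\zeta_{l+1})\notin V_l(\omega)$ at each exceptional $\omega$. If $l+1<n$, require the same at one non-exceptional $\omega$. These conditions exclude only finitely many values, so a new point $\zeta_{l+1}$ of the arc satisfies them. Then $\dim V_{l+1}(\omega)\ge l+1$ for all $\omega$. If $l+1<n$, some minor of order $l+2$ is a nonzero analytic function of $\omega$, and so has finitely many zeros on the circle. This completes the induction, and the case $l=n$ is the lemma. \qed

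\noindent\textbf{Proof C} (Lemma 3). Let $A$ be an $I$-exchange set with $|I|=\ell\ge1$. Let $M$ be the largest number of values taken on $A$ by an entry $a_i$, $i\in I$. It suffices to show that $M^d>\ell$. Indeed, $A$ then splits into more than $\ell^{1/d}$ slices, and induction gives $|A|>(\ell!)^{1/d}$.

Suppose that $\ell\ge M^d$. We maintain a nonempty subset $A'$, which is an exchange set for the unused elements of $I$, and a list of nonempty affine subspaces that covers its sums. Initially $A'=A$ and the list consists of $\mathbb{R}^d$.

In one step, take a subspace $F$ from the list, a point $y\in F$, and an unused $i\in I$. Among the values of $a_i$ on $A'$, let $b$ minimize $y\cdot b$. Replace $A'$ by its slice $\{a_i=b\}$. Every element of the slice had an $i$-partner in the previous $A'$. Its sum therefore lies on one of at most $M-1$ hyperplanes
\[
H_\Delta=\{h:2h\cdot\Delta=-\|\Delta\|^2\},\qquad \Delta\ne0,\quad y\cdot\Delta\ge0.
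\]
None of these contains $y$. We may thus replace $F$ in the list by the nonempty sets among the $F\cap H_\Delta$, all of which have smaller dimension. In particular, a single point is removed without replacement.

The list becomes empty after at most $\sum_{j=0}^d(M-1)^j\le M^d\le\ell$ steps, so an unused element of $I$ is available at every step. But $A'$ is still nonempty, and the list must cover its sums. This is a contradiction. \qed

\end{document}
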